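\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\sR{{\sf R}}
\def\sG{{\sf G}}
\def\sO{{\sf O}}
\def\sd{{\sf d}}
\def\hR{\widehat R}
\def\hf{\hat f}
\def\eps{\varepsilon}
\def\bp{\bar p}
\def\orig{{\sf or}}
\def\su{{\sf su}}
\def\ex{{\sf ex}}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}
\def\one{{\bf 1}}
\def\<{\langle}
\def\>{\rangle}

\title{The scaling law for real and surrogate data\\ in deep networks and other nonconvex models}
\author{Claude}
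\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Montanari and Sasoglu proposed a scaling law for the test error of weighted empirical risk minimization (ERM) on real and surrogate data. It fits experiments with neural networks, but for exponents below one they derived it only for linear estimators and up to constants. We prove that it follows from the ordinary scaling law for real data alone. Our results concern global minimizers of a penalized risk, and require no convexity and no formula for the estimator. $(i)$~If the error on real data follows a power law, with matching bounds on the generalization gap and the penalty, then the two-source law holds with ratio tending to one. This covers ReLU networks of any depth and unbounded width. For the square loss, the surrogate regression function may differ from the real one by any fixed bounded function, at any scale. $(ii)$~Without any power law, a finite-sample version holds in terms of the actual real-data learning curve. $(iii)$~The main condition is that the penalty prevents memorization of single samples, and for Lipschitz losses its exponent is optimal.
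\end{abstract}

\section{Introduction and overview}

\subsection{Motivation and formulation}

Suppose that we hold $n$ i.i.d.\ samples $(x_i,y_i)$ from a target distribution $\cD$, and $m$ further i.i.d.\ samples $(x_i^s,y_i^s)$ from a cheaper source $\cD^s$. Jain, Montanari and Sasoglu \cite{JMS24} combine the two by minimizing
\begin{align}\label{eq:obj}
\hR_\alpha(f)+\lambda\,\Omega(f),\qquad
\hR_\alpha(f):=\frac{1-\alpha}{n}\sum_{i=1}^nL(y_i,f(x_i))+\frac{\alpha}{m}\sum_{i=1}^mL(y^s_i,f(x^s_i)),
\end{align}
over a model class $\cF$. They propose that the excess test error on $\cD$ is approximately
\begin{align}\label{eq:law}
\alpha^2R^{\ex}_{\su}(\infty)+\Big[\alpha^2\big(R^{\ex}_{\su}(m)-R^{\ex}_{\su}(\infty)\big)_+^{1/\beta}+(1-\alpha)^2R^{\ex}_{\orig}(n)^{1/\beta}\Big]^{\beta}.
\end{align}
Here $R^{\ex}_{\orig}$ and $R^{\ex}_{\su}$ are the excess errors after training on one source only, and $\beta$ is the scaling exponent.

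They test \eqref{eq:law} on neural networks, logistic regression and the Lasso, and the fitted exponents are mostly below one. Their theory for $\beta<1$ concerns linear shrinkage in Gaussian sequence and white noise models, with unspecified constants. This leaves two gaps. First, nothing explains why a nonlinear model should obey the formula. Second, the benefit of mixing lies entirely in the constants. Indeed, for $\beta\le1$ and any $\alpha$, the quantity \eqref{eq:law} is at least a quarter of $\min\{R^{\ex}_{\orig}(n),R^{\ex}_{\su}(m)\}$: consider $\alpha\le1/2$ and $\alpha>1/2$ separately.

We therefore ask whether \eqref{eq:law} holds \emph{with leading constant one, in models whose test error cannot be computed}. Since the formula contains a single-source power law as a special case, the natural goal is to deduce the general case from that one.

\subsection{Summary of results}

Let $\kappa>0$ be the ratio of the noise variances of the two sources, and define the effective sample size $N$ by
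\begin{align}\label{eq:N}
\frac1N=\frac{(1-\alpha)^2}{n}+\frac{\kappa\,\alpha^2}{m}.
\end{align}
The complexity of the model enters through one exponent $p$: its unit ball has sup-norm entropy $O(\eps^{-p})$.

\medskip\noindent{\bf One source determines two.} If training on real data gives error $An^{-\beta}$, then weighted ERM gives error $(1+o(1))(\alpha^2\Delta+AN^{-\beta})$, where $\Delta$ measures the shift (Theorem~\ref{thm:law}). This is formula \eqref{eq:law} (Corollary~\ref{cor:law}). All hypotheses on trained models refer to training on real data only.

\medskip\noindent{\bf Arbitrary learning curves.} Theorem~\ref{thm:finite} assumes nothing about the learning curve. It shows that the test error minus $\alpha^2\Delta$ lies between real-data errors at sample sizes close to $N$, up to an explicit remainder.

\medskip\noindent{\bf Neural networks.} Both theorems apply to deep ReLU networks penalized by a power of the $\ell_1$ norm of the weights, and to two-layer networks with weight decay (Proposition~\ref{prop:nets}).

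\medskip\noindent{\bf Memorization threshold.} In the basic case $\lambda\asymp N^{-\beta}$, with trained models of bounded size and $p>1$, our condition on the exponents is $\beta<1/p$. For Lipschitz losses, the law can fail at every $\beta\in(1/p,1)$, even when $\cD^s=\cD$ (Theorem~\ref{thm:sharp}).

\subsection{Related work}

For $\kappa=1$, \eqref{eq:N} is the effective sample size of Kish \cite{Kis65}. It appears in the uniform convergence bounds for weighted ERM of \cite{BD10}, which cover general classes but are upper bounds only. Recent work derives scaling laws for data mixtures in ridge regression and sketched linear regression \cite{WCMM26,SWM26,DZ26}. These analyses allow strong covariate shift, which we do not, and they rely on the structure of the specific model.

Universality theorems replace non-Gaussian features by Gaussian ones when the dimension is proportional to the sample size \cite{MS22,HS23}. From this literature we take the device of reading the test error off a perturbed optimal value; see also \cite{Cha14}. There the excess error is of order one, whereas here it vanishes and must be found to relative precision. Le Cam equivalence \cite{BL96} compares experiments and, as noted in \cite{JMS24}, does not transfer the risk of a given estimator.

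Our comparison argument builds on softmax interpolation \cite{Cha05,CCK14,Sha23}. Its remainder is a variant of the $\gamma_1$ term in Talagrand's comparisons between Bernoulli and Gaussian processes \cite{Tal14}. We use a softmax nested along a tree, which is dual to the conditional entropy regularizer of \cite{CL19}, and show that it is self-concordant in the generalized sense of \cite{Bac10}. The example in Theorem~\ref{thm:sharp} adapts the model of \cite{Hut21}.

\section{Effective sample size, tilting, memorization}

This section describes the mechanism informally. The objective \eqref{eq:obj} is a deterministic function plus a centered random process. To leading order, the covariance of this process is that of $N$ real samples. If no single sample matters, the optimal value should depend on the weights only through $N$.

To pass from optimal values to test errors, subtract $u$ times the excess test error from the objective. The derivative of the optimal value at $u=0$ is minus the quantity we want. After division by $1-u$, the tilted problem resembles an ordinary one, with $(1-u)^2N$ samples and penalty $\lambda/(1-u)$. Moreover, the optimal value is concave in $u$, whatever the model. We can thus bound its derivative by test errors at nearby sample sizes.

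The bias of the surrogate moves the target by a small function $h$. A wide network can represent $h$ with a separate subnetwork, at negligible cost in penalty. Translating by $h$ then contributes the term $\alpha^2\Delta$ and nothing else.

The argument breaks down if the model memorizes, because a memorized sample is learned whatever its weight. A class of entropy $\eps^{-p}$ may adjust $N$ predictions independently by $N^{-1/p}$. The penalty must make this unprofitable, which suggests the condition $\lambda\gg N^{-1/p}$.

\section{Theoretical results}

\subsection{Setting}

Let $P$ be the law of $x$ under $\cD$, and $\|\cdot\|_2$ the norm of $L^2(P)$. Fix a constant $K\ge1$.

\begin{assumption}[Model]\label{ass:model}
$\cF$ is a vector space of bounded measurable functions, dense in $L^2(P)$, and $\Omega(f)=\|f\|^q$ with $q\in[1,2]$. For some $k\ge1$, the functional $\|\cdot\|:\cF\to[0,\infty)$ satisfies
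\[
\|cf\|=|c|\,\|f\|,\qquad \|f+g\|^{1/k}\le\|f\|^{1/k}+\|g\|^{1/k}.
\]
For some $p>0$, $p\neq1$, and all $\eps\in(0,1]$, the set $\{\|f\|\le1\}$ is covered by $\exp(K\eps^{-p})$ sup-norm balls of radius $\eps$.
\end{assumption}

For $k>1$ the unit ball need not be convex. If the entropy exponent is one, any $p>1$ can be used. We write $\bp=\max(p,1)$ and $\nu=kq$.

\begin{assumption}[Loss]\label{ass:loss}
$L$ and its first three derivatives in the second argument are bounded in absolute value by $K$. There is a measurable $f_*$ such that, for all $x$ and all $g\in\R$,
\[
\phi(x,g):=\E\big[L(y,f_*(x)+g)-L(y,f_*(x))\,\big|\,x\big]\ge\min(g^2,1)/K.
\]
\end{assumption}

For example, let $\chi$ be a smooth nondecreasing clip, bounded together with its derivatives, that equals the identity on $[-M-1,M+1]$. The assumption holds for $L(y,\hat y)=(y-\chi(\hat y))^2$ if $|y|\le M$. It also holds for $L(y,\hat y)=\log(1+e^{-y\chi(\hat y)})$ if the true logit is bounded by $M$. We do not require $f_*\in\cF$.

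Under $\cD^s$, we assume that $x$ has a density $\pi(x)\in[1/K,K]$ with respect to $P$. With primes denoting derivatives in the prediction, define
\begin{gather*}
\phi_s(x,g)=\pi(x)\,\E_s\big[L(y,f_*(x)+g)-L(y,f_*(x))\,\big|\,x\big],\qquad
\sd=\max_{0\le i\le2}\,\sup_{x,g}\big|\partial_g^i(\phi_s-\phi)\big|,\\
v(x)=\Var\big(L'(y,f_*(x))\,|\,x\big),\qquad v_s(x)=\pi(x)\Var_s\big(L'(y,f_*(x))\,|\,x\big),\\
I(x)=\phi''(x,0),\qquad \delta(x)=-\phi_s'(x,0)/I(x),\qquad \Delta=\tfrac12\,\E\big[I\delta^2\big].
\end{gather*}
Note that $\phi'(x,0)=0$ and $2/K\le I\le K$. For the square loss with $\pi=1$ and $|y|\le M$ under both laws, $\delta$ is the difference of the two regression functions and $\Delta=\|\delta\|_2^2$.

Let $R_\alpha=\E\hR_\alpha$, and let $\cE(f)\ge0$ be the excess of $R_0(f)$ over the Bayes risk. Throughout, $\hf$ is any measurable choice of a point at which \eqref{eq:obj} is within $1/(n+m)$ of its infimum. We track its test error, generalization gap and size:
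\[
\sR=\E\,\cE(\hf),\qquad \sG=\E\big[R_\alpha(\hf)-\hR_\alpha(\hf)\big],\qquad \sO=\E\,\Omega(\hf).
\]
When $\alpha=m=0$, these are denoted by $\sR_\orig(n,\lambda)$, $\sG_\orig(n,\lambda)$, $\sO_\orig(n,\lambda)$. Terms that refer to a source of weight zero are omitted.

We will use the following conditions on a training problem $(\cD^s,n,m,\alpha)$, a number $N$, a tolerance $\eta$ and a function $h\in\cF$.
\begin{itemize}
\item[(C1)] $(1-\alpha)/n\le K/N$, and $m\ge N/K$ if $\alpha>0$.
\item[(C2)] $V:=(1-\alpha)^2v/n+\alpha^2v_s/m$ satisfies $|V-v/N|\le\eta\, v/N$ pointwise.
\item[(C3)] $\alpha\,\sd\le\eta$.
\item[(C4)] $\|h\|_\infty\le\eta$ and $\|h-\alpha\delta\|_2\le\eta\,\alpha\|\delta\|_2$.
\end{itemize}
With $N$ as in \eqref{eq:N} and $\alpha\in(0,1)$ fixed, (C1) holds for all $n,m$ and a suitable $K$. Condition (C2) holds if $|v_s-\kappa v|\le\eta\kappa v$. Condition (C3) allows a close surrogate with any weight, or a distant one with a small weight.

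\subsection{The scaling law}\label{sec:law}

\begin{assumption}[Scaling on real data]\label{ass:single}
There are $A,\lambda_0,\beta,\gamma>0$ and $\mu\ge0$ such that, whenever $n\to\infty$ and $\lambda\sim\lambda_0n^{-\gamma}$,
\[
\sR_\orig(n,\lambda)\sim An^{-\beta},\qquad \sG_\orig(n,\lambda)=O(n^{-\beta}),\qquad \lambda\,\sO_\orig(n,\lambda)=O(n^{\mu-\beta}).
\]
Further, $\omega:=(\gamma+\mu-\beta)/q$ is nonnegative, and
\begin{align}\label{eq:exponents}
\bp\,\beta+p\,\omega<1,\qquad \gamma>(\nu-1)\mu+(1-q/2)\beta.
\end{align}
\end{assumption}

Here $n^\omega$ bounds the size of the trained model. The simplest case is $\mu=0$, in which the penalty is at most of the order of the test error. The second inequality in \eqref{eq:exponents} is then automatic. If also $q=1$ and $p>1$, the first one reads $\gamma<1/p$.

\begin{theorem}\label{thm:law}
Let Assumptions~\ref{ass:model}--\ref{ass:single} hold. Consider a sequence of problems $(\cD^s,n,m,\alpha)$ with $N\to\infty$ in \eqref{eq:N}, satisfying {\rm(C1)--(C3)} with $\eta\to0$. Suppose that the directions $\delta/\|\delta\|_2$, when defined, stay in a compact subset of $L^2(P)$. Then, for $\lambda\sim\lambda_0N^{-\gamma}$,
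\begin{align}\label{eq:main}
\sR=(1+o(1))\left\{\alpha^2\Delta+A\left[\frac{(1-\alpha)^2}{n}+\frac{\kappa\,\alpha^2}{m}\right]^{\beta}\right\}.
\end{align}
\end{theorem}

No smoothness of $\delta$ is required, and $\Delta$ may be of any order relative to $N^{-\beta}$. The regime $\Delta\asymp n^{-\beta}$, $m\asymp n$ is included. There, the minimum of \eqref{eq:main} over $\alpha$ improves on both single sources by a constant factor.

We next recover \eqref{eq:law} itself, and remove (C3) for the square loss. Each model is trained with $\lambda=\lambda_0N^{-\gamma}$ for its own value of $N$, and $R^\ex_\su(\infty)$ is the excess test error of the Bayes predictor of $\cD^s$.

\begin{corollary}\label{cor:law}
Let Assumptions~\ref{ass:model}--\ref{ass:single} hold, fix $\alpha\in(0,1)$, and let $n,m\to\infty$ at arbitrary rates. The ratio of $\sR$ to \eqref{eq:law} tends to one in each of the following cases.
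\begin{itemize}
\item[$(a)$] $\sd\to0$, $v_s=(\kappa+o(1))v$ uniformly, and $\delta/\|\delta\|_2$ stays in a compact set.
\item[$(b)$] $L$ is the clipped square loss, $\pi=1$, $|y|\le M$ under both laws, $\Var_s(y|x)=\kappa\Var(y|x)$, and $\E_s[y|x]=f_*(x)+\zeta\,\delta_0(x)$. Here $\delta_0$ is any fixed bounded function and $\zeta\in[0,1]$ is any sequence.
\end{itemize}
\end{corollary}

Both results are proved in Appendix~\ref{app:law}.

\begin{remark}
Single-source power laws are known for ridge regression, see e.g.\ \cite{CM24}. For deep networks they are an empirical finding \cite{Kap20}, and we do not prove Assumption~\ref{ass:single} for them. The next theorem does not use it.
\end{remark}

\subsection{Arbitrary learning curves}\label{sec:finite}

Given $N,\lambda,t>0$ and an auxiliary $\lambda'\in(0,\lambda]$, consider all real-data problems $(n_1,\lambda_1)$ with $|n_1/N-1|\le t$ and $|\lambda_1/\lambda-1|\le t$. Over this window, let
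\[
\sR^-=\inf\sR_\orig,\qquad \sR^+=\sup\sR_\orig,\qquad W=\sup\big\{\sR_\orig+|\sG_\orig|+\lambda'\sO_\orig\big\}.
\]

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{ass:model} and~\ref{ass:loss}, there are $t_0,C>0$, depending only on $K,p,k,q$, such that the following holds. Let $t\le t_0$, $\eta=t^4$, $N\ge1/\eta$, and assume {\rm(C1)--(C4)}. Suppose that, for some $B\ge1$,
\begin{align}\label{eq:nomem}
(B^p/N)^{1/\bp}\le\eta\,\lambda'B^q.
\end{align}
Then, with $\Pi:=\lambda(\lambda/\lambda')^{\nu-1}\Omega(h)$,
\begin{gather*}
\alpha^2\Delta+\sR^--{\rm Err}\;\le\;\sR\;\le\;\alpha^2\Delta+\sR^++{\rm Err},\\
{\rm Err}:=Ct\,\big(\alpha^2\Delta+W+\lambda'B^q\big)+Ct^{1-2\nu}\,\Pi.
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. For $q=1$ and $p>1$, one can take $\lambda'=\lambda$ and $B=1$. Then \eqref{eq:nomem} becomes $\lambda\ge t^{-4}N^{-1/p}$, and $\Pi=\lambda\Omega(h)$ is the penalty paid to represent the shift. The window allows for learning curves that drop abruptly.

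\subsection{Neural networks}\label{sec:nets}

Let $x\in[-1,1]^d$ and $\tilde x=(x,1)$. A ReLU network of depth $D\ge2$ is a function
\[
f_\theta(x)=W_D\big(W_{D-1}\cdots(W_1\tilde x)_+\cdots\big)_+ ,
\]
with arbitrary finite widths. The vector $\theta$ lists all its weights.

\begin{proposition}\label{prop:nets}
For every $P$, Assumption~\ref{ass:model} holds in the following cases, with any $p\ne1$ in the stated range.
\begin{itemize}
\item[$(a)$] Networks of depth $D$, $\Omega(f)=\inf\{\|\theta\|_{\ell_1}^D:f_\theta=f\}$, with $q=1$, $k=D$ and $p>1$.
\item[$(b)$] Networks of depth two, $\Omega(f)=\inf\{\|\theta\|_{\ell_2}^2/2:f_\theta=f\}$, with $q=k=1$ and $p>2d/(d+3)$.
\item[$(c)$] The Sobolev space of order $r>d/2$, $\Omega$ its squared norm, with $q=2$, $k=1$ and $p\ge d/r$.
\end{itemize}
\end{proposition}

Thus, for $\mu=0$, deep networks satisfy \eqref{eq:exponents} for \emph{every} $\beta\le\gamma<1$, whatever the depth and input dimension. For weight decay, the range is $\beta\le\gamma<\min\{1,(d+3)/(2d)\}$. Case $(c)$ is the nonparametric estimator of \cite{JMS24}, here with clipped predictions and random design in place of white noise.

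\subsection{The memorization threshold}\label{sec:sharp}

For a perfect surrogate, the loss need not be smooth, and the condition on $p$ is optimal.

\begin{theorem}\label{thm:sharp}
Let $\cD^s=\cD$ and $\kappa=1$. In place of Assumption~\ref{ass:loss}, suppose only that $L$ is bounded and Lipschitz in its second argument.
\begin{itemize}
\item[$(a)$] Under Assumptions~\ref{ass:model}, \ref{ass:single} and {\rm(C1)}, we have $\sR\sim AN^{-\beta}$ whenever $N\to\infty$ and $\lambda\sim\lambda_0N^{-\gamma}$.
\item[$(b)$] Let $p>1$ and $\beta\in(1/p,1)$. There are a model, a loss, a distribution and a choice of minimizers that satisfy Assumptions~\ref{ass:model} and~\ref{ass:single} with $q=k=1$, $\mu=0$, $\gamma=\beta$, except for the inequality $p\beta<1$, and such that $\sR\sim A(2n)^{-\beta}$ for $m=n$ and every fixed $\alpha\in(0,1)$. The conclusion of $(a)$ then fails for all such $\alpha\neq1/2$.
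\end{itemize}
\end{theorem}

Proposition~\ref{prop:nets} and Theorem~\ref{thm:sharp} are proved in Appendix~\ref{app:examples}.

\section{Discussion}

Formula \eqref{eq:law} does not depend on linearity or convexity. It holds because a model that cannot memorize responds to the sample weights only through the mean and covariance of the training objective. The same argument says how to regularize a mixture: use the penalty that one would use for $N$ real samples.

The results have several limits. \emph{First,} they concern global minimizers and bounded losses, and say nothing about the path of gradient descent. \emph{Second,} they exclude strong covariate shift at a non-vanishing weight. Some such restriction is necessary, since mixing can then improve the exponent \cite{WCMM26}, which \eqref{eq:law} does not allow. \emph{Third,} the direction of the shift must stay in a compact set. A shift that escapes to high frequencies is removed by a ridge penalty, and the term $\alpha^2\Delta$ disappears. \emph{Finally,} for a fixed distant surrogate the gain predicted by \eqref{eq:law} is $o(n^{-\beta})$. Our error terms do not resolve this second-order Stein effect.

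\appendix

\section{A comparison inequality}\label{app:comp}

Let $(T,\rho)$ be a pseudo-metric space with $\rho\le1$. A process $X=\sum_iX_i$ on $T$ is a \emph{$w$-sum} if the $X_i$ are finitely many independent, centered, bounded processes, and $X_i$ is $w_i$-Lipschitz for constants $w_i\le w$ with $\sum_iw_i\le1$. For $A\subseteq T$, let $H_l(A)$ be one plus the logarithm of the least number of sets of diameter at most $2^{-l}$ that cover $A$. Define
\[
\Gamma_w(A)=\inf_{J\ge0}\Big\{2^{-J}+w\Big(\sum_{l=1}^J\sqrt{2^{-l}H_l(A)}\Big)^2\Big\}.
\]

\begin{proposition}\label{prop:comp}
Let $T$ be the disjoint union of totally bounded sets $T_0,T_1,\dots$. Let $X,Y$ be $w$-sums whose covariance kernels satisfy $\Cov(Y)\succeq e^\tau\Cov(X)$, with $\tau\in(0,1]$. Then, for every $M:T\to\R$,
\[
\E\sup_{f\in T}\{X(f)+M(f)\}\le\E\sup_{j\ge0}\,\sup_{f\in T_j}\Big\{Y(f)+M(f)+\frac{48}{\tau}\big(\Gamma_w(T_j)+w(j+1)\big)\Big\}.
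\]
\end{proposition}

\begin{proof}
The graph of any real function on $T$ is separable, and the processes are continuous. Suprema of this kind can therefore be restricted to a deterministic countable set. By monotone convergence, we may assume that $T$ is finite.

\medskip\noindent\emph{Step 1: a nested softmax.} Put $\tau_0=\tau/16$ and $o_0=w$. For each $j$, choose $J=J_j$ that attains $\Gamma_w(T_j)$ within $w$. Suppressing the dependence on $j$, set $H_l=H_l(T_j)$ and, for $1\le l\le J$,
\[
S=\sum_{i=1}^J\sqrt{2^{-i}H_i},\qquad \tau_l=\tau_0\sqrt{2^{-l}H_l}/S,\qquad o_l=2^{1-l}w.
\]
Thus $\sum_{l\ge1}\tau_l\le\tau_0$. For $l\geq 0$, let $a_l=\tau_l/o_l$.

Build a tree of subsets of $T$. The root $T$ has generation $0$. Its children are the nonempty $T_j$, with weights $2^{-j-1}$. A node in $T_j$ of generation $l\in[1,J]$ is partitioned into at most $e^{H_l}$ children of diameter at most $2^{-l}$, each with weight $e^{-H_l}$. Nodes of generation $J+1$ are leaves. A $w$-Lipschitz function oscillates by at most $o_l$ on an internal node of generation $l$. Let
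\[
c_j=2^{-J}+\frac{(j+1)\log2}{a_0}+\sum_{l=1}^J\frac{H_l}{a_l}
=2^{-J}+\frac{w}{\tau_0}\big((j+1)\log2+2S^2\big)\le\frac{48}{\tau}\big(\Gamma_w(T_j)+w(j+1)\big).
\]
For a leaf $A\subseteq T_j$, let $f_A$ maximize $M$ on $A$, and put $\Phi_A(z)=z(f_A)+M(f_A)+c_j$ for $z\in\R^T$. For an internal node $A$ of generation $l$, put
\[
\Phi_A=\frac1{a_l}\log\sum_{A'\text{ child of }A}{\rm weight}(A')\,e^{a_l\Phi_{A'}}.
\]
Write $\Phi$ for the function at the root. The weights of the children of a node sum to at most one. Hence $\Phi_A\le\max_{A'}\Phi_{A'}$, while $\Phi_A\ge\Phi_{A'}+a_l^{-1}\log{\rm weight}(A')$ for each child. Since $X$ oscillates by at most $2^{-J}$ on a leaf, we obtain
\[
\max(X+M)\le\Phi(X),\qquad \Phi(Y)\le\max_j\max_{T_j}(Y+M+c_j).
\]
It remains to show that $\E\Phi(X)\le\E\Phi(Y)$.

\medskip\noindent\emph{Step 2: stability of the Hessian.} We claim that, for every $z$ and every $w$-Lipschitz $v\in\R^T$,
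\begin{align}\label{eq:stable}
e^{-\tau/4}\,\nabla^2\Phi(z)\preceq\nabla^2\Phi(z+v)\preceq e^{\tau/4}\,\nabla^2\Phi(z).
\end{align}
Fix an internal node $A$ of generation $l$, and an arbitrary $u\in\R^T$. Let $\<\cdot\>$, $\Cov$, $\Var$ refer to the law on the children of $A$ that is proportional to ${\rm weight}(A')e^{a_l\Phi_{A'}}$. Write $F=\Phi_{A'}$, with subscripts for directional derivatives. Then
\begin{align*}
\partial_v\Phi_A&=\<F_v\>,\qquad\qquad \partial_u^2\Phi_A=\<F_{uu}\>+a_l\Var(F_u),\\
\partial_v\partial_u^2\Phi_A&=\<F_{uuv}\>+a_l\Cov(F_{uu},F_v)+a_l^2\,\Cov\big((F_u-\<F_u\>)^2,F_v\big)+2a_l\Cov(F_{uv},F_u).
\end{align*}
By induction, every $F$ is convex, and $F_v$ is an average of values of $v$ on $A$. So $|F_v-\<F_v\>|\le o_l$, and the second and third terms of the last line add up to at most $\tau_l\,\partial_u^2\Phi_A$ in absolute value.

For the last term, let $Q_l$ be an upper bound on $F_{vv}$ over the children. Convexity gives $F_{uv}^2\le Q_lF_{uu}$, so
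\[
2a_l|\Cov(F_{uv},F_u)|\le2a_l\sqrt{Q_l\<F_{uu}\>\Var(F_u)}\le\sqrt{a_lQ_l}\;\partial_u^2\Phi_A.
\]
The formula for the second derivative gives $\partial_v^2\Phi_A\le Q_l+\tau_lo_l$. We can therefore take $Q_l=\sum_{i>l}\tau_io_i$ for $l\ge1$, and $Q_0=\tau_0w$. It follows that $\sqrt{a_0Q_0}=\tau_0$, and
\[
\sum_{l\ge1}\sqrt{a_lQ_l}\le\frac12\sum_{l\ge1}\Big(\tau_l+\sum_{i>l}2^{l-i}\tau_i\Big)\le\tau_0.
\]
By induction from the leaves, $|\partial_v\partial_u^2\Phi|\le\max_j\sum_{l\ge0}(\tau_l+\sqrt{a_lQ_l})\,\partial_u^2\Phi\le4\tau_0\,\partial_u^2\Phi$. Gronwall's inequality now gives \eqref{eq:stable}.

\medskip\noindent\emph{Step 3: interpolation.} Take $X,Y$ independent, and let $Z=X\cos\vartheta+Y\sin\vartheta$ for $\vartheta\in[0,\pi/2]$. The process $Z^{(i)}=Z-X_i\cos\vartheta$ is independent of the centered process $X_i$. Using \eqref{eq:stable} twice,
\begin{align*}
\E\<\nabla\Phi(Z),X_i\>&=\E\<\nabla\Phi(Z)-\nabla\Phi(Z^{(i)}),X_i\>\\
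&\le e^{\tau/4}\cos\vartheta\;\E\<\nabla^2\Phi(Z^{(i)}),\Cov(X_i)\>
\le e^{\tau/2}\cos\vartheta\;\E\<\nabla^2\Phi(Z),\Cov(X_i)\>.
\end{align*}
In the same way, $\E\<\nabla\Phi(Z),Y_i\>\ge e^{-\tau/2}\sin\vartheta\;\E\<\nabla^2\Phi(Z),\Cov(Y_i)\>$. Therefore
\[
\frac{d}{d\vartheta}\E\Phi(Z)\ge\sin\vartheta\cos\vartheta\;\E\big\<\nabla^2\Phi(Z),\,e^{-\tau/2}\Cov(Y)-e^{\tau/2}\Cov(X)\big\>\ge0.\qedhere
\]
\end{proof}

\section{Arbitrary learning curves: Proofs for Section~\ref{sec:finite}}\label{app:finite}

Fix $N,\lambda,\lambda',B,t$ and $\eta=t^4$ as in Theorem~\ref{thm:finite}. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $K,p,k,q$.

For a training problem, list all samples as $(x_i,y_i)$, with weights $w_i\in\{(1-\alpha)/n,\alpha/m\}$. Put $b=\alpha^2\Delta$ and $Z=R_\alpha-\hR_\alpha$. Define the tilted value
\[
F(\sigma,u,\ell)=\E\sup_{f\in\cF}\big\{\sigma Z(f)-R_\alpha(f)+R_\alpha(f_*)+u\,\cE(f)-\ell\,\Omega(f)\big\}.
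\]
If the problem is trained with penalty $\lambda_1$, then evaluating the supremum at $\hf$ gives
\begin{align}\label{eq:subgrad}
F(\sigma,u,\ell)\ge F(1,0,\lambda_1)+(\sigma-1)\,\sG+u\,\sR+(\lambda_1-\ell)\,\sO-\frac1{n+m}.
\end{align}

Let $\bar\xi_i=\E[L'(y_i,f_*(x_i))|x_i]$ and $\xi_i=L'(y_i,f_*(x_i))-\bar\xi_i$. Using $\lceil N\rceil$ real samples, define a reference process and its value:
\[
X^\circ(f)=-\frac1{\sqrt{N\lceil N\rceil}}\sum_{i\le\lceil N\rceil}\xi_i\tanh\big((f-f_*)(x_i)\big),\qquad
\Psi(\sigma,c,\ell)=\E\sup_{f\in\cF}\big\{\sigma X^\circ(f)-c\,\cE(f)-\ell\,\Omega(f)\big\}.
\]

\subsection{Reduction to the reference process}

\begin{lemma}\label{lem:reduce}
Suppose that a training problem satisfies {\rm(C1)--(C4)} with $2\eta$ in place of $\eta$, and with some $N_1\in[N/2,2N]$ in place of $N$. Let $\varsigma=\sqrt{N/N_1}$. Then, for $\sigma\in[1/2,2]$, $|u|\le1/2$ and $\ell\in[\lambda/2,2\lambda]$,
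\[
\Psi(\varsigma\sigma-\eps,\,1-u+\eps,\,\ell+\eps\lambda')-E_0\le F(\sigma,u,\ell)-\frac b{1-u}\le\Psi(\varsigma\sigma+\eps,\,1-u-\eps,\,\ell-\eps\lambda')+E_0.
\]
Here $\eps=C_0t^2$ and $E_0=C_0t^2(b+\lambda'B^q)+C_0t^{2-2\nu}\Pi$, for a constant $C_0=C_0(K,p,k,q)$.
\end{lemma}

\begin{proof}
Let $\tilde h=h/(1-u)$. The map $f\mapsto f+\tilde h$ is a bijection of $\cF$, so we may evaluate the expression inside $F$ at $f+\tilde h$. Write $g=f-f_*$ and
\[
\cK(f)=\cE(f)+\lambda'\Omega(f)+b+\lambda'B^q.
\]
We will use $w_i\le C/N$, $\|h\|_2^2+\alpha^2\|\delta\|_2^2\le Cb$, and $\E\min(g^2,1)\le K\cE(f)$.

\medskip\noindent\emph{Step 1: the penalty.} By convexity, $(x+y)^\nu\le(1+\theta)x^\nu+C\theta^{1-\nu}y^\nu$ for $x,y\ge0$ and $\theta\in(0,1]$. Since $\Omega^{1/\nu}$ is symmetric and subadditive, this gives $|\Omega(f+\tilde h)-\Omega(f)|\le\theta\,\Omega(f)+C\theta^{1-\nu}\Omega(h)$. With $\theta=t^2\lambda'/\lambda$,
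\begin{align}\label{eq:pen}
\ell\,|\Omega(f+\tilde h)-\Omega(f)|\le2t^2\cK(f)+Ct^{2-2\nu}\Pi.
\end{align}

\medskip\noindent\emph{Step 2: the population risk.} Let $\varphi=(1-u)\phi+\alpha(\phi_s-\phi)$, so that $R_\alpha(f)-R_\alpha(f_*)-u\cE(f)=\E\,\varphi(x,g(x))$. Fix $x$, and consider the function of a real variable
\[
e(g)=\varphi(\tilde h+g)-\varphi(\tilde h)-(1-u)\phi(g).
\]
We have $e(0)=0$, and $|e|,|e''|\le C\eta$ by (C3), (C4). Also $\varphi'(0)=-\alpha I\delta$, and $\varphi''=(1-u)I+O(\eta)$ between $0$ and $\tilde h$. Hence
\[
e'(0)=\varphi'(\tilde h)=I\,(h-\alpha\delta)+O(\eta|h|),\qquad
\varphi(\tilde h)=\frac{I\,(h^2/2-\alpha\delta h)}{1-u}+O(\eta h^2).
\]
By (C4), $\E\,e'(0)^2\le C\eta^2b$ and $\E\,\varphi(\tilde h)=-b/(1-u)+O(\eta b)$. Treating $|g|\le1$ and $|g|>1$ separately gives $|e(g)|\le e'(0)^2/\eta+C\eta\min(g^2,1)$. Integrating over $x$,
\begin{align}\label{eq:drift}
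R_\alpha(f+\tilde h)-R_\alpha(f_*)-u\,\cE(f+\tilde h)=(1-u)\,\cE(f)-\frac b{1-u}+O\big(\eta\,\cK(f)\big).
\end{align}

\medskip\noindent\emph{Step 3: entropy.} Equip $\cF$ with $\rho(f,f')=\min(1,\|f-f'\|_\infty)$. Let $T_0=\{\|f\|\le B\}$, and $T_j=\{2^{j-1}B<\|f\|\le2^jB\}$ for $j\ge1$. With $z_j=(2^jB)^p/N$, Assumption~\ref{ass:model} gives $H_l(T_j)+j+l\le C2^{lp}Nz_j$. There is $J=J_j\ge0$ such that
\begin{align}\label{eq:J}
2^{-J}+z_j\Big(\sum_{l=1}^J2^{l(p-1)/2}\Big)^2\le Cz_j^{1/\bp}.
\end{align}
Indeed, take $J$ large if $p<1$, and $J=\max\{0,\lfloor\log_2z_j^{-1/p}\rfloor\}$ if $p>1$. Further, $z_j^{1/\bp}\le2^jz_0^{1/\bp}$, and $2^j\le2\,\Omega(f)/B^q$ on $T_j$ for $j\ge1$. So \eqref{eq:nomem} yields, for $f\in T_j$,
\begin{align}\label{eq:Gamma}
\Gamma_{1/N}(T_j)+\frac{j+1}N\le Cz_j^{1/\bp}\le C\eta\,\cK(f),\qquad \frac1N\le\eta\lambda'B^q.
\end{align}

\medskip\noindent\emph{Step 4: linearization of the noise.} For $g\in\R$, and with $f_*,\tilde h$ evaluated at $x_i$, define
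\[
r_i(g)=L(y_i,f_*+\tilde h+g)-L(y_i,f_*+\tilde h)-\xi_i\tanh g.
\]
Then $Z(f+\tilde h)=Z_0+X(f)+Y(f)$, where $Z_0$ is centered and does not depend on $f$, and
\[
X(f)=-\sum_iw_i\xi_i\tanh g(x_i),\qquad Y(f)=-\sum_iw_i\big[r_i(g(x_i))-\E\,r_i(g(x_i))\big].
\]
We show that, for a random variable $U\ge0$ and all $f\in\cF$,
\begin{align}\label{eq:rem}
|Y(f)|\le Ct^2\cK(f)+U,\qquad \E U\le Ct^2\lambda'B^q.
\end{align}

Let $\varrho_i=|h(x_i)|+|\bar\xi_i|$, which is bounded. Since
\[
r_i'(g)=L'(y_i,f_*+\tilde h+g)-L'(y_i,f_*)+\bar\xi_i+\xi_i\tanh^2g,
\]
we have $|r_i'(g)|\le C(\varrho_i+|g|\wedge1)$. Also $|r_i|\le C$, and $|g-g'|>1$ forces $|g|\vee|g'|>1/2$. Hence
\[
|r_i(g)-r_i(g')|\le C\,\big(|g-g'|\wedge1\big)\,\big(\varrho_i+|g|\wedge1+|g'|\wedge1\big).
\]
For real samples $\bar\xi_i=0$, and for surrogate samples $|\bar\xi_i|\le C|\delta(x_i)|$. By (C1),
\[
\sum_iw_i^2\,\E\varrho_i^2\le C\|h\|_2^2/N+C\alpha^2\|\delta\|_2^2/m\le Cb/N.
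\]
So $Y(f)-Y(f')$ is a sum of independent centered terms, bounded by $Cw_i\rho(f,f')$, whose total variance is at most $C\rho(f,f')^2(\cE(f)+\cE(f')+b)/N$. This also applies to $f'=f_*$, and $Y(f_*)=0$.

By monotone convergence, it suffices to prove \eqref{eq:rem} on an arbitrary finite subset of $\cF$. For $1\le l\le J_j$, partition its part in $T_j$ into at most $e^{H_l(T_j)}$ cells of diameter at most $2^{-l}$. For $f\in T_j$, let $f_l$ \emph{minimize $\cE$} in the cell of $f$, and let $f_0=f_*$. Then $\cE(f_l)\le\cE(f)$, $\rho(f_l,f_{l-1})\le3\cdot2^{-l}$, and $|Y(f)-Y(f_J)|\le C2^{-J}$.

There are at most $e^{2H_l(T_j)}$ pairs $(f_l,f_{l-1})$. Given $Q\ge0$, apply Bernstein's inequality to each pair, with failure probability $2\exp\{-2H_l(T_j)-j-l-1-Q\}$. With probability at least $1-e^{-Q}$, simultaneously for all $j$, $l$ and $f\in T_j$,
\[
|Y(f_l)-Y(f_{l-1})|\le C2^{-l}\Big[\sqrt{(\cE(f)+b)\,(2^{lp}z_j+Q/N)}+2^{lp}z_j+Q/N\Big].
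\]
Summing over $l$ and using \eqref{eq:J}, we get on this event
\[
|Y(f)|\le t^2(\cE(f)+b)+Ct^{-2}\big(z_j^{1/\bp}+Q/N\big).
\]
By \eqref{eq:Gamma} and $\eta=t^4$, integrating the tail in $Q$ proves \eqref{eq:rem}.

\medskip\noindent\emph{Step 5: comparison.} The covariance of $X$ is $\E[V\tanh(f-f_*)\tanh(f'-f_*)]$. That of $X^\circ$ is the same with $v/N$ in place of $V$. By (C2),
\[
(1-2\eta)\,\varsigma^2\,\Cov(X^\circ)\preceq\Cov(X)\preceq(1+2\eta)\,\varsigma^2\,\Cov(X^\circ).
\]
Since $\varsigma\sigma\in[1/3,3]$, for $C_0\ge10$ and $t_0$ small we have
\[
e^{t^2}\Cov\big((\varsigma\sigma-\eps)X^\circ\big)\preceq\Cov(\sigma X)\preceq e^{-t^2}\Cov\big((\varsigma\sigma+\eps)X^\circ\big).
\]
After division by a constant, these three processes are $(1/N)$-sums. Apply Proposition~\ref{prop:comp} with $\tau=t^2$, in both directions. By \eqref{eq:Gamma}, replacing $\sigma X$ by $(\varsigma\sigma\pm\eps)X^\circ\pm Ct^2\cK$ inside an expected supremum gives an upper and a lower bound, respectively. Combine this with \eqref{eq:pen}, \eqref{eq:drift} and \eqref{eq:rem}. The constants $C$ do not depend on $C_0$ once $\eps\le1/10$, so the lemma follows by taking $C_0$ large and then $t_0$ small.
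\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $s=t/100$, and decrease $t_0$ so that $2\eps\le s$. Let $E_0$ be as in Lemma~\ref{lem:reduce} for the given problem. It dominates the corresponding quantity for real-data problems, where $b=\Pi=0$. For $a\in[-5s,5s]^3$, define
\[
\psi(a)=\Psi(1+a_1,\,1-a_2,\,\lambda-a_3\lambda').
\]
This function is finite and convex. It is nondecreasing in $a_2,a_3$, because $\cE,\Omega\ge0$. It is nondecreasing in $a_1$, because $\sigma\mapsto\Psi(\sigma,c,\ell)$ is convex and, by Jensen's inequality, minimal at $\sigma=0$. In all problems below, the last term of \eqref{eq:subgrad} is at most $\max_iw_i\le C/N\le CE_0$.

\medskip\noindent\emph{Real-data problems give approximate subgradients of $\psi$.} For $a\in[-4s,4s]^3$, consider training on $\lceil N_1\rceil$ real samples with penalty $\lambda_1$, where
\[
N_1=N\,\frac{(1-a_2)^2}{(1+a_1)^2},\qquad \lambda_1=\frac{\lambda-a_3\lambda'}{1-a_2}.
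\]
Since $N\ge1/\eta$, this problem lies in the window, and it satisfies the hypotheses of Lemma~\ref{lem:reduce} with $h=0$. Given $a'\in[-4s,4s]^3$, apply \eqref{eq:subgrad} with
\[
\sigma=\frac{1+a_1'}{1+a_1},\qquad 1-u=\frac{1-a_2'}{1-a_2},\qquad \ell=\frac{\lambda-a_3'\lambda'}{1-a_2}.
\]
Bound both values of $F$ by Lemma~\ref{lem:reduce}, and multiply by $1-a_2$. As $\Psi$ is positively homogeneous and $\psi$ is monotone, we get
\begin{align}\label{eq:star}
\psi(a'+2\eps\one)\ge\psi(a-2\eps\one)+\<a'-a,{\sf D}_a\>-CE_0,\qquad
{\sf D}_a:=\Big(\frac{1-a_2}{1+a_1}\,\sG_\orig,\ \sR_\orig,\ \lambda'\sO_\orig\Big).
\end{align}
The entries of ${\sf D}_a$ are evaluated at $(\lceil N_1\rceil,\lambda_1)$, so its $\ell_1$ norm is at most $2W$.

\medskip\noindent\emph{The function $\psi$ is Lipschitz.} Taking $a=-a'=4s\one$ in \eqref{eq:star} gives $\psi(3s\one)-\psi(-3s\one)\le16sW+CE_0$. By monotonicity, this bounds the oscillation of $\psi$ on $[-3s,3s]^3$. By convexity, $\psi$ is then $(16W+CE_0/s)$-Lipschitz on $[-2s,2s]^3$ in the sup norm. Hence moving a point of $[-s,s]^3$ by at most $2\eps$ changes $\psi$ by at most $CE_1$, where $E_1:=\eps W+E_0$.

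\medskip\noindent\emph{Conclusion.} Let $\psi_0(u)=\psi(0,u,0)$. From \eqref{eq:star} with $a=(0,\pm s,0)$ and $a'=0$,
\[
\psi_0(s)-\psi_0(0)\le s\,\sR^++CE_1,\qquad \psi_0(0)-\psi_0(-s)\ge s\,\sR^--CE_1.
\]
For the given two-source problem, Lemma~\ref{lem:reduce} yields $F(1,u,\lambda)=b/(1-u)+\psi_0(u)+O(E_1)$ for $|u|\le s$. Apply \eqref{eq:subgrad} to this problem at $(1,\pm s,\lambda)$. We obtain
\[
\frac b{1+s}+\sR^--\frac{CE_1}s\le\sR\le\frac b{1-s}+\sR^++\frac{CE_1}s.
\]
Since $E_1/s\le Ct(W+b+\lambda'B^q)+Ct^{1-2\nu}\Pi$, this is the claim.\qed

\section{The scaling law: Proofs for Section~\ref{sec:law}}\label{app:law}

\subsection{Proof of Theorem~\ref{thm:law}}

Fix $t\le t_0$ and $\eta=t^4$. Take $B=N^\omega$ and $\lambda'=\lambda N^{-\mu}$, so that $\lambda'B^q\asymp N^{-\beta}$. By the first inequality in \eqref{eq:exponents}, $(B^p/N)^{1/\bp}=o(N^{-\beta})$. Hence \eqref{eq:nomem} eventually holds.

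By compactness and density, there is a finite subset of $\cF$ within $L^2$ distance $\eta$ of every direction $\delta/\|\delta\|_2$. Let $h$ be $\alpha\|\delta\|_2$ times a nearest element of it, with $h=0$ if $\|\delta\|_2=0$. As $\alpha\|\delta\|_2\le K\alpha\,\sd\to0$, condition (C4) eventually holds. Moreover $\Omega(h)=O(b^{q/2})$, where $b=\alpha^2\Delta$. The second inequality in \eqref{eq:exponents} and Young's inequality give
\[
\Pi=O\big(N^{-\gamma+(\nu-1)\mu}\,b^{q/2}\big)=o\big(N^{-\beta(1-q/2)}\,b^{q/2}\big)=o\big(N^{-\beta}+b\big).
\]
Finally, Assumption~\ref{ass:single} implies
\[
\lim_{t\to0}\limsup_{N\to\infty}|N^\beta\sR^\pm-A|=0,\qquad \lim_{t\to0}\limsup_{N\to\infty}N^\beta W<\infty.
\]
Otherwise, a diagonal sequence with $t\to0$ would have $n_1\sim N$ and $\lambda_1\sim\lambda_0n_1^{-\gamma}$, and would violate that assumption. Apply Theorem~\ref{thm:finite}, let $N\to\infty$, and then let $t\to0$.\qed

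\subsection{Proof of Corollary~\ref{cor:law}}

We first show that \eqref{eq:main} holds both for the given $\alpha$ and for training on surrogate data alone ($\alpha=1$). In case $(a)$ this is Theorem~\ref{thm:law}.

In case $(b)$, we have $v_s=\kappa v$, $\delta=\zeta\delta_0$ and $\sd=O(\zeta)$. If $\delta_0=0$ almost surely, we may take $\zeta=0$. By passing to subsequences, assume $\zeta\to\zeta_0$. If $\zeta_0=0$, Theorem~\ref{thm:law} applies again.

Suppose $\zeta_0>0$. Comparison with $f=0$ gives $\Omega(\hf)\le C/\lambda$. At each fixed scale, the entropy of this ball is $O(N^{\gamma p/q})=o(N)$, because $\gamma p/q\le p\omega+\bp\beta<1$. By Hoeffding's inequality and a union bound, $\E\sup|R_\alpha-\hR_\alpha|\to0$ on the ball. Up to an additive constant, $R_\alpha(f)=\|\chi\circ f-f_*-\alpha\zeta\delta_0\|_2^2$. Since $\lambda\to0$ and $\cF$ is dense, we get $\E\|\chi\circ\hf-f_*-\alpha\zeta_0\delta_0\|_2^2\to0$. Thus $\sR\to\alpha^2\zeta_0^2\|\delta_0\|_2^2>0$, which is \eqref{eq:main}.

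Next, $R^\ex_\su(\infty)=(1+o(1))\Delta$. In case $(b)$ this is an equality. In case $(a)$, the inequality $\phi_s(x,g)\le0$ forces $g^2\le K\sd$ once $\sd$ is small, and on this interval both $\phi''$ and $\phi_s''$ equal $I+O(\sqrt{\sd})$. So the minimizer of $\phi_s(x,\cdot)$ is $(1+O(\sqrt{\sd}))\delta(x)$, and $\phi$ equals $(1+O(\sqrt{\sd}))I\delta^2/2$ there.

Consequently $(R^\ex_\su(m)-R^\ex_\su(\infty))_+=A(\kappa/m)^\beta+o(\Delta+m^{-\beta})$, while $R^\ex_\orig(n)\sim An^{-\beta}$. By \eqref{eq:exponents} we have $\beta<1$, so the second term of \eqref{eq:law} is a weighted $\ell_{1/\beta}$ norm of these two quantities. By the triangle inequality, \eqref{eq:law} equals $\alpha^2\Delta+AN^{-\beta}+o(\Delta+m^{-\beta}+n^{-\beta})$. For fixed $\alpha\in(0,1)$, the error is $o(\alpha^2\Delta+N^{-\beta})$.\qed

\section{Examples: Proofs for Sections~\ref{sec:nets} and~\ref{sec:sharp}}\label{app:examples}

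\subsection{Proof of Proposition~\ref{prop:nets}}

\emph{Part $(a)$.} Multiplying every layer by $|c|^{1/D}$, and the last one also by the sign of $c$, proves homogeneity. Placing two networks side by side proves that $\cF$ is a vector space and that $\|\cdot\|^{1/D}$ is subadditive. Nonnegative activations pass unchanged through identity layers. So $\cF$ contains all two-layer networks, which are uniformly dense in the continuous functions.

For the entropy, let $\|\theta\|_{\ell_1}\le2$, and round every weight toward zero to a multiple of $\eps$. Each layer, rounded or not, maps $\ell_\infty$ to $\ell_1$ with norm at most $2$. The input of layer $l$ therefore has $\ell_1$ norm at most $(d+1)2^{l-1}$. Rounding that layer changes its output by at most $(d+1)2^{l-1}\eps$ in $\ell_\infty$, and later layers amplify this by at most $2^{D-l}$. In total, $f_\theta$ changes by at most $D(d+1)2^{D-1}\eps$.

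The rounded weights are $\eps$ times an integer vector of $\ell_1$ norm at most $Q=\lfloor2/\eps\rfloor$. After deleting units without incoming weights, all widths are at most $Q$. The number of resulting functions is at most $(2D(Q+d+1)^2+1)^Q$. Hence the entropy is $O(\eps^{-1}\log(2/\eps))$.

\medskip\noindent\emph{Part $(b)$.} Rescaling each neuron shows that $\Omega(f)$ is the infimum of $\sum_j|c_j|$ over representations $f=\sum_jc_j\<u_j,\tilde x\>_+$ with unit vectors $u_j$. This is a norm. Since $z_+=(z+|z|)/2$, every $f$ in the unit ball is a bounded linear function of $\tilde x$ plus a bounded linear combination of two functions $\int|\<u,\tilde x\>|\,\tau(du)$, where $\tau$ is a probability measure on the sphere $S^d$.

By \cite[Theorem 1]{Sie23}, which sharpens a result of Matou\v{s}ek, any such $\tau$ can be replaced by a probability measure on $Q$ points while changing the integral by at most $C(d)\,Q^{-(d+3)/(2d)}$, uniformly over unit vectors $\tilde x$. Take $Q\asymp\eps^{-2d/(d+3)}$, and discretize the $O(Q)$ remaining parameters on a grid of mesh polynomial in $\eps$. The entropy is $O(\eps^{-2d/(d+3)}\log(2/\eps))$.

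\medskip\noindent\emph{Part $(c)$.} For $r>d/2$, the Sobolev unit ball has sup-norm entropy $O(\eps^{-d/r})$ \cite{BS67}. The other properties are immediate.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Part $(a)$.} Here $R_\alpha=R_0$. Set $b=\Pi=0$, and use the Bayes risk in place of $R_\alpha(f_*)$ in the definition of $F$. Let $X^\circ$ be $\sqrt{\lceil N\rceil/N}$ times the process $Z$ of $\lceil N\rceil$ real samples. For any of the problems considered, $Z$ is a $(1/N)$-sum after division by a constant, and $\Cov(Z)=N(\sum_iw_i^2)\,\Cov(X^\circ)$. So Lemma~\ref{lem:reduce} follows from Steps 3 and 5 of its proof alone. The remaining parts of the proofs of Theorems~\ref{thm:finite} and~\ref{thm:law} apply with $h=0$.

\medskip\noindent\emph{Part $(b)$.} Let $a=(1-1/p)/(1-\beta)$, so that $a>1$. On the positive integers, take
\[
P(x=i)=c\,i^{-a},\qquad y=x^{-1/p},\qquad L(y,\hat y)=|y-\hat y|\wedge1,\qquad \|f\|=\sup_ii^{1/p}|f(i)|,
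\]
and $\cF=\{f:\|f\|<\infty\}$. The entropy of the unit ball is at most $\sum_{i\le\eps^{-p}}\log(1+i^{-1/p}/\eps)=O(\eps^{-p})$. So Assumption~\ref{ass:model} holds.

Consider the event $\sum_iw_iy_i\ge\lambda$. Since $\lambda\to0$, Hoeffding's inequality shows that it fails with probability exponentially small in $N$. On this event, the objective is at least
\[
(1-\|f\|)_+\sum_iw_iy_i+\lambda\|f\|\ge\lambda.
\]
The value $\lambda$ is attained by the function that equals $x^{-1/p}$ at observed inputs and zero elsewhere. Take this function as $\hf$. Off the event, take any admissible $\hf$; its contribution to $\sR$, $\sG$ and $\lambda\sO$ is exponentially small.

With $n_1$ samples of positive weight, $\sR$ and $\sG$ both equal, up to this contribution,
\[
\sum_{i\ge1}c\,i^{-a-1/p}\,(1-c\,i^{-a})^{n_1}\sim A\,n_1^{-\beta},\qquad A=\int_0^\infty c\,z^{-a-1/p}e^{-cz^{-a}}\,dz.
\]
The asymptotics follow from a Riemann sum at scale $n_1^{1/a}$, because $(a+1/p-1)/a=\beta$. Also $\lambda\sO\sim\lambda$. Taking $n_1=n$ verifies the three relations in Assumption~\ref{ass:single}, with $\gamma=\beta$ and $\mu=0$. Taking $n_1=2n$ gives $\sR\sim A(2n)^{-\beta}$ for every $\alpha\in(0,1)$. On the other hand, $N=n/(\alpha^2+(1-\alpha)^2)$ is smaller than $2n$ by a constant factor unless $\alpha=1/2$.\qed

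\end{document}
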